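# Undecidability of Value Function Bounds in Compositional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent that has solved several tasks can often bound the optimal value of a new task without further training. If the new reward is a suitable function $F$ of the known rewards, then the same function of the known optimal values is a bound in every environment. Adamczyk et al. (2023a) named this class of functions the Transfer Library, gave sufficient conditions for membership, and asked for a classification. We show that in entropy-regularized RL, for every rational discount factor and temperature, membership is undecidable for polynomials in a fixed number of rewards. Moreover, no finite list of conditions of the known kind is both necessary and sufficient. The same holds in standard RL with deterministic dynamics. For the remaining case, standard RL with stochastic dynamics, we give an exact and decidable criterion.

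## 1 Introduction

Solving a task from scratch is expensive, so it is natural to reuse the solutions of related tasks. In functional composition, the new reward is $F(r^{(1)},\dots,r^{(M)})$, and the agent estimates the new optimal value by $F(Q^{(1)},\dots,Q^{(M)})$. When this estimate is known to lie on one side of the truth, it can be used for clipping and for bounding regret.

Adamczyk et al. (2023a) proved that three conditions on $F$ guarantee this: convexity, sublinearity, and compatibility with the (soft) maximum over actions. They left open which other functions work, how the answer depends on the discount factor and temperature, and which necessary conditions classify these functions.

One might expect a longer list of conditions to finish the job, since each individual task is a finite, fully observed problem solved by a contraction. We show that this expectation is correct in exactly one of the four settings they consider.

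| | Stochastic dynamics | Deterministic dynamics |
|---|---|---|
| **Standard RL** | Exact, decidable criterion | Same library if $M+2\le\frac1{1-\gamma}$; undecidable for large $M$ |
| **Entropy-regularized RL** | Undecidable, with $M$ independent of $\gamma,\beta$ | Undecidable, with $M$ independent of $\gamma,\beta$ |

**Main contributions**

- A one-parameter family of polynomials whose membership in the entropy-regularized Transfer Library encodes any recursively enumerable set, and a second such family for deterministic standard RL.
- Lower bounds on any improvement of the known conditions in these settings. No finite criterion is exact, every sound certification procedure misses valid bounds, and the size of the smallest counterexample has no computable bound.
- Positive counterparts: an exact criterion for stochastic standard RL, and an approximation algorithm in all four settings.

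## 2 Background

An *environment* consists of finite sets $\mathcal S,\mathcal A$, dynamics $p$, and a positive prior policy $\pi_0$. Fix a rational discount factor $\gamma\in(0,1)$ and a rational inverse temperature $\beta>0$, and put $H=1/(1-\gamma)$. The optimal value $Q[r]$ of a reward $r$ solves

$$Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}V(s').$$

Here $V(s)=\max_aQ(s,a)$ in standard RL, and $V(s)=\beta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)}$ in entropy-regularized RL.

We take $M$ primitive rewards $\vec r:\mathcal S\times\mathcal A\to[0,1]^M$ with optimal values $\vec Q$. A continuous function $F:[0,H]^M\to\mathbb R$ defines a composite task with optimal value $\widetilde Q=Q[F(\vec r)]$.

**Definition 2.1.** The class $\mathcal F^+$ consists of those $F$ for which

$$F(\vec Q(s,a))\le\widetilde Q(s,a)\tag{+}$$

holds for all environments, primitive rewards and pairs $(s,a)$. The class $\mathcal F^-$ is defined by the reverse inequality, denoted $(-)$. The **Transfer Library** is $\mathcal F=\mathcal F^+\cup\mathcal F^-$. Its deterministic version quantifies only over deterministic dynamics.

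The bounds of Adamczyk et al. (2023a) also have a second side, involving an auxiliary value $C$ or $\hat C$. Their proof of that side works for every $F$. Thus $\mathcal F$ is exactly the class of functions that admit their double-sided bounds.

**Definition 2.2.** A **finite criterion** is a first-order statement about $F$. It may use finitely many real quantifiers, real constants, $+$, $\times$, $<$, $\exp$ and logical connectives.

Any finite list of conditions such as convexity, sublinearity or differential inequalities is a finite criterion. So is the third condition of Adamczyk et al., which follows from its two-action case by merging actions one at a time.

We often single out a *root* pair $(s_0,a_0)$ and write

$$v[r]=Q[r](s_0,a_0)/H,\qquad N[r]=-v[-r].$$

Both functionals are monotone, vanish at $0$, and commute with adding constants. Since $v$ is a maximum over policies of affine functions, $v$ is convex, $N$ is concave, and $N\le v$. A *label* is any real function on $\mathcal S\times\mathcal A$.

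We use three classical theorems.

- **Matiyasevich (1970).** For every recursively enumerable set $\Omega$ of positive integers there is an integer polynomial $D$ such that $n\in\Omega$ if and only if $D(n,n_2,\dots,n_k)=0$ has a solution in nonnegative integers.
- **Tarski (1951).** The first-order theory of $(\mathbb R,+,\times,<)$ is decidable.
- **Wilkie (1996).** Every subset of $\mathbb R$ definable with parameters in $(\mathbb R,+,\times,<,\exp)$ is a finite union of points and intervals.

## 3 Previous Work

Exact composition rules are known under restrictions on the dynamics and rewards (Todorov, 2009; Nangue Tasse et al., 2020). Terrés-Caballero and van Hoof (2026) simplify the deterministic Boolean rule and examine its limits under stochastic dynamics. For general dynamics, Haarnoja et al. (2018) and Nemecek and Parr (2021) bound the values of convex and conical combinations.

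The closest work is Adamczyk et al. (2023a), whose sufficient conditions cover these combinations and the Boolean gates. Later methods handle more general compositions by using information about the particular environment, such as Bellman residuals (Adamczyk et al., 2023b) or successor sets (Vora and Zhang, 2025). We know of no earlier hardness result for the Transfer Library.

Our overall strategy follows Hatami and Norine (2011), who proved inequalities between graph homomorphism densities undecidable by locating the integers among extremal configurations. Chodil and Kučera (2024) prove that satisfiability of the probabilistic logic PCTL is undecidable. That logic can impose a constraint at every reachable state, whereas a violation of (+) is one inequality among $M+1$ numbers. Our counter uses alternating martingale steps, as in the bi-martingales of Aumann and Hart (1986), and a variance recursion in the style of Sobel (1982).

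## 4 Standard RL

All proofs appear in the Supplementary Material.

### 4.1 Stochastic Dynamics

We begin with the case that can be classified. Let $\Gamma=\{(x,F(x)):x\in[0,1]^M\}$ and $\mathcal C_0=\operatorname{conv}\Gamma$. Put $\mathcal K_j=(1-\gamma)\Gamma+\gamma\,\mathcal C_j$, and let $\mathcal C_{j+1}$ be the convex hull of the coordinatewise maxima of at most $M+1$ points of $\mathcal K_j$.

**Theorem 4.1 (Exact Conditions).** *In standard RL, $F\in\mathcal F^+$ if and only if $F(Hx)\le Hy$ for all $(x,y)\in\mathcal K_M$. The reverse inequality characterizes $\mathcal F^-$. These are finite criteria, decidable for rational polynomials. A bound that fails does so in an environment whose size is bounded in terms of $M$ alone.*

### 4.2 Deterministic Dynamics

Adamczyk et al. drop their convexity condition when the dynamics are deterministic. For long horizons, determinism does not change the library.

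**Proposition 4.2.** *In standard RL with $H\ge M+2$, the deterministic and stochastic versions of $\mathcal F^\pm$ coincide.*

With enough primitives, the deterministic library encodes arbitrary computations.

**Theorem 4.3.** *Let $\Omega$ be recursively enumerable. There are a rational $q\in(0,1)$ and a rational polynomial $F_\theta(x)$ in $(\theta,x)$ such that, in deterministic standard RL, $F=F_{q^n}$ has the following properties for every $n\ge1$.*

1. *If $n\notin\Omega$, then $F\in\mathcal F^+$ and $-F\in\mathcal F^-$.*
2. *If $n\in\Omega$, then $F,-F\notin\mathcal F$.*

One difficulty is that a single polynomial must both constrain the rewards and test the values. The next lemma arranges this, and we use it again in Section 5.

**Lemma 4.4 (Encoding).** *Consider standard or entropy-regularized RL. Let $\varphi_1,\dots,\varphi_I:[0,1]^{1+d}\to[0,1]$ and $E:\mathbb R^{2+I}\to\mathbb R$ be rational polynomials, and let $b\ge1$ be an integer. Put*

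$$P(\delta,\ell,\rho)=\frac1I\sum_i\big(\rho_i-\varphi_i(\delta,\ell)\big)^2 .$$

*There is a rational polynomial $F_\theta$, with $M=d+I+2$, for which the following hold for all $\theta\in[0,1]$ and every rooted environment.*

*(a) Suppose that, for some primitive rewards, $F_\theta$ violates $(+)$ or $-F_\theta$ violates $(-)$ at the root. Then there are a number $\delta\in(0,1]$ and $[0,1]$-valued labels $\ell_1,\dots,\ell_d,\rho_1,\dots,\rho_I$ with*

$$N[P(\delta,\ell,\rho)]\le\delta^b,\qquad E(\theta,\delta,v[\rho_1],\dots,v[\rho_I])>0.\tag{1}$$

*(b) If (1) holds for some such $\delta,\ell$ with $\rho=\varphi(\delta,\ell)$, then each of $\pm F_\theta$ violates each of $(+)$ and $(-)$ on this environment, for suitable rewards.*

## 5 Entropy-Regularized RL

### 5.1 Undecidability of the Transfer Library

Our main result is that, with regularization, undecidability persists under stochastic dynamics and at every horizon.

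**Theorem 5.1.** *Let $\Omega$ be recursively enumerable. There is a rational polynomial $F_\theta(x_1,\dots,x_M)$ in $(\theta,x)$, with $M$ depending only on $\Omega$, such that in entropy-regularized RL, $F=F_{1/n}$ has the following properties for every $n\ge1$.*

1. *If $n\notin\Omega$, then $F\in\mathcal F^+$ and $-F\in\mathcal F^-$, for arbitrary dynamics and priors.*
2. *If $n\in\Omega$, then each of $\pm F$ violates each of $(+)$ and $(-)$ on a deterministic environment with two actions and the uniform prior.*

The proof starts from the observation that soft values distinguish the agent's randomness from the environment's. Run $\pi_0$ from the root, and write $r_t=r(s_t,a_t)$. Let $J_r(s,a)$ be $1-\gamma$ times the expected discounted return of $\pi_0$, and let $\bar J_r(s)=\mathbb E_{a\sim\pi_0}J_r(s,a)$. Define

$$m[r]=J_r(s_0,a_0),\qquad A[r]=\sum_{t\ge1}\gamma^t\,\mathbb E\big(J_r(s_t,a_t)-\bar J_r(s_t)\big)^2,$$

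$$B[r]=m[r^2]-m[r]^2-A[r].$$

Thus $A$ is the part of the variance caused by actions, and $B$ is the remainder.

**Lemma 5.2 (Small Rewards).** *There are $C,\alpha>0$, depending only on $\gamma,\beta$, such that for $|g|\le1$ and $|\delta|\le1$,*

$$\Big|v[\delta g]-\delta\,m[g]-\tfrac{\beta H}2\delta^2A[g]\Big|\le C|\delta|^3,$$

*and for all $[0,1]$-valued $r,r'$,*

$$m[r]\le C\,N[r]^\alpha,\qquad|v[r]-v[r']|\le C\,m[|r-r'|]^\alpha .$$

Next we use $A$ and $B$ to count. Picture a walker with feet at $x$ and $y$, and a third label $w$ that shifts its weight between them. When certain variances vanish, a foot that bears weight cannot move, so only one foot moves at a time. If the feet are always a multiple of $h$ apart, and $x$ reaches $0$ with positive probability, then $x$ started at a multiple of $h$. The following lemma makes this robust, with a label $z$ marking arrival at $0$.

**Lemma 5.3 (Integrality).** *Let $x,y,z$ be $[0,1]$-valued labels, let $w$ be a label with $|w|\le H$, and let $h\in(0,1]$. Every term of*

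$$\Delta=B[x]+B[y]+A[w]+A[wx]+A[(1-w)y]+m[zx]+m\Big[\prod_{j=-2}^{1}(x-y-jh)^2\Big]$$

*is nonnegative. If $\Delta\le1$, then, with $C$ depending only on $\gamma$,*

$$m[z]\cdot\operatorname{dist}(m[x],h\mathbb Z)\le C\Delta^{1/8}.$$

**Lemma 5.4 (Diophantine Test).** *For recursively enumerable $\Omega$, there are rational polynomials $g_1,\dots,g_J:[0,1]^d\to[-1,1]$ and $G$, with $d,J$ depending only on $\Omega$, that have the following property. If*

$$G\big(1/n,\ (m[g_j(\ell)])_j,\ (A[g_j(\ell)])_j\big)>0$$

*for some rooted environment and labels $\ell$, then $n\in\Omega$. Conversely, for $n\in\Omega$ the inequality holds for some labels on a deterministic two-action environment with the uniform prior.*

### 5.2 Consequences for Sufficient Conditions

**Corollary 5.5.** *Consider entropy-regularized RL with either kind of dynamics, or standard RL with deterministic dynamics. For some fixed $M$, the following hold for rational polynomials in $M$ variables.*

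1. *Membership in each of $\mathcal F^+,\mathcal F^-,\mathcal F$ is undecidable.*
2. *No finite criterion characterizes any of these classes.*
3. *Any algorithm that accepts only members of one of these classes fails to accept infinitely many members.*
4. *For $F\notin\mathcal F^+$, no computable function of $F$ bounds the size $|\mathcal S||\mathcal A|$ of the smallest counterexample.*

These limits concern exact validity. Let $\sigma(F)$ be the supremum of $F(\vec Q)-\widetilde Q$ over environments, rewards and pairs. For a constant $c$, we have $F+c\in\mathcal F^+$ exactly when $c\ge\sigma(F)/(H-1)$.

**Proposition 5.6.** *In all four settings, $\sigma(F)$ is computable to any prescribed accuracy from a rational polynomial $F$.*

## 6 Discussion

The sufficient conditions of Adamczyk et al. can be completed to an exact criterion in stochastic standard RL. There, only the $M+1$ optimal policies matter, and they can part ways at most $M$ times. A soft value depends on every action at every depth, which is enough to run a counter. In entropy-regularized RL one can therefore approximate the least shift that makes a bound valid, but one cannot decide whether a shift is needed.

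Our polynomials have high degree, and their violations can be extremely small. The results leave room for classifications of narrower families. Two natural cases remain open in the regularized setting: transformations of a single task ($M=1$), and piecewise linear functions built from AND, OR, NOT and linear maps.

---

# Supplementary Material

## A Proofs for Standard RL

### Proof of Theorem 4.1

Write $\mathbf r=(\vec r,F(\vec r))\in\Gamma$ and $\mathbf Q=(\vec Q,\widetilde Q)/H$. Let $\mathbf V(s)=\max_a\mathbf Q(s,a)$ coordinatewise, so that $\mathbf Q=(1-\gamma)\mathbf r+\gamma\mathbb E\mathbf V$. We show that the attainable vectors $\mathbf Q(s,a)$ form exactly $\mathcal K_M$.

Points of $\Gamma$ are values of absorbing states. Maxima are realized by choices of action. Convex combinations are realized by random transitions, with at most $M+2$ successors by Carathéodory's theorem. Hence every point of $\mathcal K_M$ is attained in a tree whose size is bounded in terms of $M$.

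For the converse, note that $\Gamma\subseteq\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$. We prove the following claim by induction on $j$: for every state $s$ and every set $I$ of tasks with $1\le|I|\le j+1$, some $c\in\mathcal C_j$ satisfies $c\le\mathbf V(s)$ with equality on $I$.

From $s$, play actions that are optimal for all tasks in $I$, until the first time $\tau\le\infty$ at which none exists. Then

$$\mathbf V(s)\ge\mathbb E\Big[\sum_{t<\tau}(1-\gamma)\gamma^t\mathbf r_t+\gamma^\tau\mathbf V(s_\tau)\Big],\tag{2}$$

with equality on $I$. If $j=0$, then $\tau=\infty$ and the claim follows.

Otherwise, consider a stopping state $s'$. Choose an optimal action for each task in $I$, and group the tasks by action into sets $I_a$. These have size at most $j$. Induction at the successors of $(s',a)$ gives a point of $\mathcal K_{j-1}$ that is at most $\mathbf Q(s',a)$, with equality on $I_a$. The maximum of these points lies in $\mathcal C_j$ and is at most $\mathbf V(s')$, with equality on $I$. Substituting it in (2) proves the claim.

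Taking $I$ to contain all tasks gives $\mathbf V(s)\in\mathcal C_M$, so $\mathbf Q(s,a)\in\mathcal K_M$. By Carathéodory's theorem, $\mathcal K_M$ is defined with finitely many real quantifiers. Tarski's theorem then gives decidability. ∎

### Proof of Proposition 4.2

Let $\mathcal V$ consist of the vectors $u$ such that, for each coordinate $k$, some $c\in\mathcal C_0$ has $c\le u$ and $c_k=u_k$. This set is convex. It contains every $\mathbf V(s)$: take $c$ to be the return vector of an optimal policy for task $k$. So every attainable $\mathbf Q$ lies in $(1-\gamma)\Gamma+\gamma\mathcal V$.

Each $c\in\mathcal C_0$ is a convex combination of $M+2$ points of $\Gamma$, one of which has weight at least $1/(M+2)\ge1-\gamma$. Thus $c\in(1-\gamma)\Gamma+\gamma\mathcal C_0$. Iterating, as in Sorin (1986), expresses $c$ as the return of a deterministic reward sequence.

A point of $\mathcal V$ is the maximum of $M+1$ such returns. Truncating the sequences shows that finite deterministic environments approximate every attainable $\mathbf Q$. A strict violation persists under this approximation because $F$ is continuous. ∎

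### Proof of Lemma 4.4

The $\varphi_i$ are Lipschitz, so there is $C_0\ge1$ such that, on the unit cube,

$$P(\delta,\ell,\rho)\le C_0\big((\eta-\delta)^2+P(\eta,\ell,\rho)\big).\tag{3}$$

Scale $E$ by a positive rational so that $|E|\le1/C_0$ on the unit cube. Write the arguments of $F_\theta$ as $(e,\xi)$, where $\xi=(e',\ell,\rho)$, and define

$$R(\xi)=(1-e')^2+P(1-e',\ell,\rho),$$
$$T(\xi)=(1-e')^2+(1-e')^bE(\theta,1-e',\rho),$$
$$S(\xi)=\frac{R(\xi)-HT(\xi/H)}{H-1}.$$

Choose a rational $L$ that bounds $|S|$ for $\xi\in[0,H]^{M-1}$ and $\theta\in[0,1]$. Put $K=2L/(H-1)$ and $c=1/(3+L+2K)$. Define $F_\theta=c\,\Phi$, where

$$\begin{aligned}\Phi(e,\xi)&=R(\xi)+(1-e)S(\xi)+K(1-e)(H-e)\\&=HT(\xi/H)+(H-e)S(\xi)+K(1-e)(H-e).\end{aligned}$$

We use the first expression on rewards and the second on values.

**(a)** Write the primitive rewards as $(1-\varepsilon,1-\eta,\ell,\rho)$. Put $\hat\varepsilon=N[\varepsilon]$ and $\delta=N[\eta]$, both in $[0,1]$, and let $y=(\eta-\delta)^2+P(\eta,\ell,\rho)$. The first expression gives

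$$\Phi(\vec r)\ge R+L\varepsilon+K\varepsilon^2\ge y+2\delta\eta+(L+2K\hat\varepsilon)\varepsilon-\delta^2-K\hat\varepsilon^2 .$$

The coefficients of $y,\eta,\varepsilon$ are nonnegative and sum to at most $1/c$. Concavity of $N$ and $N[0]=0$ therefore give

$$N[F_\theta(\vec r)]\ge c\big(N[y]+\delta^2+L\hat\varepsilon+K\hat\varepsilon^2\big).\tag{4}$$

At the root, the first two primitive values are $H(1-\hat\varepsilon)$ and $H(1-\delta)$. Since $1-H(1-\hat\varepsilon)\le\hat\varepsilon$, the second expression gives

$$F_\theta(\vec Q)/H\le c\big(\delta^bE(\theta,\delta,v[\rho])+\delta^2+L\hat\varepsilon+K\hat\varepsilon^2\big).\tag{5}$$

Because $N\le v$, either assumed violation implies $F_\theta(\vec Q)/H>N[F_\theta(\vec r)]$. Comparing (4) and (5) yields $0\le N[y]<\delta^bE$. Hence $\delta>0$ and $E>0$. Finally, (3) and concavity give $N[P(\delta,\ell,\rho)]\le C_0N[y]\le\delta^b$.

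**(b)** Take $\varepsilon\equiv0$, $\eta\equiv\delta$ and $\rho=\varphi(\delta,\ell)$. The composite reward is the constant $c\delta^2$. At the root,

$$F_\theta(\vec Q)=cH(\delta^2+\delta^bE)>\widetilde Q .$$

Next take $\varepsilon\equiv\eta\equiv0$ and constant $\ell,\rho$ with $P>0$. Then $F_\theta(\vec Q)=0<\widetilde Q$. In both cases the composite reward is constant, so negating $F_\theta$ negates both sides. ∎

### Proof of Theorem 4.3

**Arithmetic.** There is a fixed system of equations of the forms

$$n_i=1,\qquad n_i+n_j=n_l,\qquad\operatorname{lcm}(n_i,n_j)=n_l$$

that has a solution in positive integers with $n_1=n$ exactly when $n\in\Omega$. To obtain it from Matiyasevich's equation, shift the auxiliary unknowns to be positive, move negative terms across, and name every intermediate result. Then eliminate products using $\operatorname{lcm}(a,a+1)=a^2+a$ and $(a+b)^2=a^2+2ab+b^2$. This device is classical (cf. Robinson, 1949).

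**The test.** Choose $L$ with $q=\gamma^L\le\min\{1/4,(1-\gamma)/2\}$. A *symbol* consists of a phase in $\{0,\dots,L-1\}$ and bits $U_i,X_i,Y_i$ for each unknown. All bits must vanish in nonzero phases, and $Y_l=Y_iY_j$ must hold for each lcm equation.

Identify the symbols with distinct rationals in $[0,1]$, and extend functions of symbols to polynomials by interpolation. Let $\Pi(\ell)=\prod_\sigma(\ell-\sigma)^2$, with the product over all symbols.

For a sequence $\ell_t\in[0,1]$, write $m[g]=(1-\gamma)\sum_t\gamma^tg(\ell_t)$. Put $u_i=Hm[U_i]$, $x_i=Hm[X_i]$ and $y_i=Hm[Y_i]$. Let $\Delta$ be $m[\Pi]$ plus the sum of the squared errors in these equations:

- $m[\mathbf 1\{\text{phase}=j\}]=(1-\gamma)\gamma^j/(1-q)$ for each phase $j$;
- $(1-q)x_i=u_i$ and $(1-u_i)y_i=u_i$ for each $i$;
- $u_i=q$ for each equation $n_i=1$;
- $u_iu_j=u_l$ for each equation $n_i+n_j=n_l$;
- $u_1=\theta$.

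Set $G=c\prod_iu_i^2-\Delta$, with a small rational $c>0$. We claim that, for $\theta=q^n$, some sequence has $G>0$ exactly when $n\in\Omega$.

Given a solution, cycle through the phases. At time $Lt$, let $U_i$, $X_i$ and $Y_i$ indicate, respectively, that $t=n_i$, that $t\ge n_i$, and that $t$ is a positive multiple of $n_i$. Then $u_i=q^{n_i}$ and $\Delta=0$, so $G>0$. This sequence is eventually periodic, so a finite one-action environment produces it.

Conversely, suppose $G>0$, and put $\zeta=\sqrt\Delta$. Implied constants below are independent of $c$, $n$ and the sequence. The $u_i$ are bounded, so $\zeta=O(\sqrt c\,|u_i|)$ for each $i$. Rounding every $\ell_t$ to the nearest symbol changes all the averages by $O(\zeta)$.

Suppose the first wrong phase occurs at time $t$. The total weight of the phase used then exceeds its prescribed weight by at least $(1-\gamma)\gamma^t\big(1-\gamma/(1-q)\big)$. Hence $\gamma^t=O(\zeta)$, and we may replace the tail by symbols with correct phases at a further cost $O(\zeta)$. Thus $u_i,x_i,y_i$ are within $O(\zeta)$ of series

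$$\sum_tU_{i,t}q^t,\qquad\sum_tX_{i,t}q^t,\qquad\sum_tY_{i,t}q^t,$$

whose bits satisfy $Y_{l,t}=Y_{i,t}Y_{j,t}$ for each lcm equation.

We use the following observation twice. If integers $d_t$ satisfy $|d_t|\le2$ and $\sum d_tq^t=O(\zeta)$, then the first nonzero $d_t$ has $q^t=O(\zeta)$. This holds because $2q/(1-q)\le2/3$.

Applied to $(1-q)x_i=u_i$, it gives $U_{i,t}=X_{i,t}-X_{i,t-1}$ on an initial segment beyond which $q^t=O(\zeta)$. Here $X_{i,-1}=0$. By telescoping, at most one $U_{i,t}$ in this segment equals $1$. For small $c$ there is exactly one, since otherwise $u_i=O(\zeta)$. Call its position $n_i$. Then

$$u_i=q^{n_i}+O(\zeta),\qquad\zeta=O(\sqrt c\,q^{n_i}).$$

The equation $(1-u_i)y_i=u_i$ now excludes $n_i=0$ and gives $y_i=\sum_{k\ge1}q^{kn_i}+O(\zeta)$. By the observation, for small $c$ and all $t\le\max_jn_j$, the bit $Y_{i,t}$ indicates whether $t$ is a positive multiple of $n_i$. The lcm equations follow.

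Two distinct powers of $q$ differ by at least $3/4$ of the larger one. For small $c$, this gives the remaining equations and $n_1=n$, which proves the claim.

**Encoding.** Write $G=G(\theta,m[g_1],\dots,m[g_J])$, scaled so that $|g_j|\le1$. Let $C_1$ be a rational $\ell^1$-Lipschitz constant of $G$ on $[0,1]\times[-1,1]^J$. Apply Lemma 4.4 with $\varphi_j^\pm=(1\pm g_j)/2$, $b=2$, and

$$E=G(\theta,a^+)-C_1\sum_j(a_j^++a_j^-+12J\delta),\qquad a_j^\pm=2v[\rho_j^\pm]-1 .$$

Suppose (1) holds in a deterministic environment. There, $N$ and $v$ are the minimum and maximum of $m$ over trajectories from the root. Along a trajectory attaining $N[P]$, Cauchy–Schwarz gives $m[|\rho_j^\pm-\varphi_j^\pm|]\le2J\delta$. Hence $a_j^\pm\ge\pm m[g_j]-4J\delta$, and so

$$|a_j^+-m[g_j]|\le a_j^++a_j^-+12J\delta .$$

This trajectory has $G\ge E>0$, so $n\in\Omega$. Lemma 4.4(a) now gives part 1.

For $n\in\Omega$, take the one-action environment above with $\rho=\varphi$. Then $a_j^\pm=\pm m[g_j]$, so $E>0$ for small $\delta$. Lemma 4.4(b) gives part 2. ∎

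## B Proofs for Entropy-Regularized RL

### Proof of Lemma 5.2

Let $\Lambda(X)=\beta^{-1}\log\mathbb E_{\pi_0}e^{\beta X}$. Taylor's theorem gives

$$\Lambda(X)=\mathbb EX+\tfrac\beta2\operatorname{Var}X+O(\|X\|_\infty^3).$$

The error is uniform in $\pi_0$, since the third derivative of a cumulant generating function is a central moment under a tilted distribution.

Put $Q_1=HJ_g$, and let $Q_2$ solve

$$Q_2(s,a)=\gamma\,\mathbb E_{s'}\big[\tfrac\beta2\operatorname{Var}_{a'}Q_1(s',a')+\mathbb E_{a'}Q_2(s',a')\big].$$

Both functions are bounded in terms of $\gamma,\beta$, and $Q_2(s_0,a_0)=\frac{\beta H^2}2A[g]$. The Bellman residual of $\delta Q_1+\delta^2Q_2$ for the reward $\delta g$ is $O(|\delta|^3)$. Contraction of the Bellman operator proves the expansion.

Now put $\kappa=e^{\beta H}$. If the entries of $X$ differ by at most $H$, then $\partial_a\Lambda(X)$ lies between $\pi_0(a)/\kappa$ and $\kappa\pi_0(a)$.

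The lower estimate shows that $Y=-Q[-r]$ satisfies $Y\ge r+(\gamma/\kappa)\mathbb E_{s',a'}Y$. Unrolling this $n$ times gives

$$m[r]\le\kappa^nN[r]+\gamma^n .$$

The upper estimate, applied to $n$ steps of value iteration from $0$, gives

$$|v[r]-v[r']|\le\kappa^nm[|r-r'|]+\gamma^n .$$

Both bounds have the form $\kappa^n\mu+\gamma^n$ with $\mu\in[0,1]$. If $\mu=0$, let $n\to\infty$. Otherwise take the largest $n\ge0$ with $(\kappa/\gamma)^n\mu\le1$. The bound is then at most $(2/\gamma)\mu^\alpha$, where $\alpha=\log(1/\gamma)/\log(\kappa/\gamma)$. ∎

### Proof of Lemma 5.3

For a bounded random sequence, put $\|Z_t\|^2=\sum_{t\ge0}\gamma^t\mathbb EZ_t^2$. Let $\mathbb E_t$ condition on the history through $(s_t,a_t)$.

**Variance identity.** Fix a label $r$, and write $J_t=J_r(s_t,a_t)$ and $\bar J_t=\bar J_r(s_t)$. From $J_t=(1-\gamma)r_t+\gamma\mathbb E_t\bar J_{t+1}$ we get

$$(1-\gamma)r_t^2+\gamma\mathbb E_t\bar J_{t+1}^2=J_t^2+(1-\gamma)(r_t-J_t)^2+\gamma\mathbb E_t(\bar J_{t+1}-J_t)^2 .$$

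Also $\mathbb E\bar J_{t+1}^2=\mathbb EJ_{t+1}^2-\mathbb E(J_{t+1}-\bar J_{t+1})^2$. Taking expectations and summing with weights $\gamma^t$ yields

$$B[r]=(1-\gamma)\|r_t-J_t\|^2+\gamma\|\bar J_{t+1}-J_t\|^2 .\tag{6}$$

So every term of $\Delta$ is nonnegative.

**A foot bearing weight cannot move.** Write $\approx$ between sequences whose difference has norm $O(\sqrt\Delta)$, with constants depending only on $\gamma$. This relation is preserved by conditional expectation, by multiplication with sequences bounded in terms of $\gamma$, and by the shift $t\mapsto t+1$.

Let $X_t,W_t,U_t$ be the sequences $J_t$ for the labels $x,w,wx$, with bars as above. By (6) and the definition of $A$,

$$x_t\approx X_t\approx\bar X_{t+1},\qquad W_{t+1}\approx\bar W_{t+1},\qquad U_{t+1}\approx\bar U_{t+1}.$$

Put $Z_t=U_t-W_tX_t$. Then

$$Z_{t+1}\approx\bar U_{t+1}-\bar W_{t+1}X_{t+1}.\tag{7}$$

Averaging the right side over $a_{t+1}$ gives $\bar Z_{t+1}:=\bar U_{t+1}-\bar W_{t+1}\bar X_{t+1}$. The immediate rewards cancel in $U_t-W_tx_t$, so

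$$Z_t\approx U_t-W_tx_t=\gamma\mathbb E_t[\bar U_{t+1}-\bar W_{t+1}x_t]\approx\gamma\mathbb E_t\bar Z_{t+1}\approx\gamma\mathbb E_tZ_{t+1}.$$

Since $\|\gamma\mathbb E_tZ_{t+1}\|\le\sqrt\gamma\,\|Z_t\|$, it follows that $Z_t\approx0$. Hence the right side of (7) and its average $\bar Z_{t+1}$ are both $\approx0$. Subtracting them gives $\bar W_{t+1}(X_{t+1}-\bar X_{t+1})\approx0$.

The same argument applies to $y$ and $1-w$, because $A[1-w]=A[w]$. We conclude that

$$\bar W_{t+1}(x_{t+1}-x_t)\approx0,\qquad(1-\bar W_{t+1})(y_{t+1}-y_t)\approx0.\tag{8}$$

**Distance to the lattice is nearly conserved.** Put $D_t=\operatorname{dist}(x_t,h\mathbb Z)$ and $e_t=\operatorname{dist}(x_t-y_t,h\mathbb Z)$. Since $e_t^8\le\prod_j(x_t-y_t-jh)^2$, Jensen's inequality gives $m[e]\le\Delta^{1/8}$.

The increment $|D_{t+1}-D_t|$ is at most $|x_{t+1}-x_t|$. It is also at most $|y_{t+1}-y_t|+e_t+e_{t+1}$. As $|\bar W|+|1-\bar W|\ge1$,

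$$|D_{t+1}-D_t|\le|\bar W_{t+1}(x_{t+1}-x_t)|+|(1-\bar W_{t+1})(y_{t+1}-y_t)|+e_t+e_{t+1}.$$

By (8) and Cauchy–Schwarz, $\sum_t\gamma^t\mathbb E|D_{t+1}-D_t|=O(\Delta^{1/8})$.

Finally, $D_t\le x_t$ implies $D_0z_t\le x_tz_t+\sum_{i<t}|D_{i+1}-D_i|$. Averaging with weights $(1-\gamma)\gamma^t$ gives

$$D_0\,m[z]\le m[zx]+\sum_i\gamma^{i+1}\mathbb E|D_{i+1}-D_i|=O(\Delta^{1/8}).$$

The $t=0$ term of (6) gives $|x_0-m[x]|\le\sqrt{H\Delta}$, which completes the proof. ∎

### Proof of Lemma 5.4

Let $D(n_1,\dots,n_k)$ be Matiyasevich's polynomial. Choose an integer $\nu\ge\max(1,\deg D)$, and define the polynomial $D^*(h,\xi)=h^\nu D(\xi/h)$.

Use labels $x_i,y_i$ (for $i\le k$), $z$ and $\lambda$ with values in $[0,1]$, and a label $w$ with values in $[-H,H]$. Put $h=m[\lambda]$ and $\xi_i=m[x_i]$. Let $\Delta_i$ be the quantity of Lemma 5.3 for $(x_i,y_i,z,w,h)$. For a small rational $c>0$, define

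$$G=c\,\big(\theta\,m[z]\,h^\nu\big)^8-\sum_i\Delta_i-D^*(h,\xi)^2-(\theta\xi_1-h)^2 .$$

This is a polynomial in $\theta$ and finitely many quantities $m[g]$ and $A[g]$, where each $g$ is a polynomial in the labels. Rescaling $w$ and the $g$'s puts it in the stated form.

**Positivity gives a solution.** Suppose $G>0$ at $\theta=1/n$. Then $h>0$ and $m[z]>0$. Let $n_ih$ be the multiple of $h$ nearest to $\xi_i$, so that $0\le n_ih\le2$. Lemma 5.3 gives

$$|\xi_i-n_ih|=O(c^{1/8}\theta h^\nu).$$

Since $D^*$ is Lipschitz on $[0,2]^{k+1}$,

$$h^\nu|D(n_1,\dots,n_k)|\le|D^*(h,\xi)|+O(c^{1/8}h^\nu)=O(c^{1/8}h^\nu).$$

Similarly,

$$\theta h\,|n_1-n|\le|\theta\xi_1-h|+\theta|\xi_1-n_1h|=O(c^{1/8}\theta h).$$

The implied constants depend only on $D$ and $\gamma$. For small $c$, the integers $D(n_1,\dots,n_k)$ and $n_1-n$ therefore vanish, so $n\in\Omega$.

**A solution gives positivity.** Given a solution with $n_1=n$, set $T=2\max_in_i$ and $\lambda\equiv h=1/(1+\max_in_i)$. Define *stance $t$* by

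$$x_i=h\,(n_i-\lceil t/2\rceil)_+,\qquad y_i=h\,(n_i-\lfloor t/2\rfloor)_+ .$$

The environment has a chain of states $0,\dots,T+1$ and absorbing exits $1',\dots,T'$. State $T+1$ is also absorbing. At a state $1\le t\le T$, action *go* leads to $t+1$ and action *stop* leads to $t'$. At state $0$ both actions act as *go*, and either is the root. The prior is uniform.

Let $c_t=1$ for even $t$ and $c_t=0$ for odd $t$. Assign labels as follows.

| Pairs | $(x_i,y_i)_i$ | $w$ | $z$ |
|---|---|---|---|
| *go* at $t\le T$ | stance $t$ | $H(c_t-\gamma c_{t+1})$ | $0$ |
| *stop* at $t$, and both actions at $t'$ | twice stance $t-1$, minus stance $t$ | $c_t$ | $0$ |
| both actions at $T+1$ | $0$ | $c_{T+1}$ | $1$ |

All labels lie in their ranges. Everywhere, $x_i-y_i\in\{-2h,-h,0,h\}$ and $zx_i=0$.

For $f\in\{1,x_i,y_i\}$, the value of $f$ at any pair equals its average over the two actions at the next state. Substitution in the policy evaluation equation therefore shows that $J_f=f$ everywhere, and that $J_{wf}=c_tf$ at states $t$ and $t'$. By (6), $B[x_i]=B[y_i]=0$.

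At state $t$, the two actions have the same $x_i$ if $t$ is even, and the same $y_i$ if $t$ is odd. Hence $c_t$, $c_tx_i$ and $(1-c_t)y_i$ do not depend on the action, and the three $A$ terms vanish.

Thus every $\Delta_i=0$, while $\xi_i=n_ih$ and $m[z]=2^{-T}\gamma^{T+1}>0$. It follows that $G>0$. ∎

### Proof of Theorem 5.1

Take $g_j$ and $G$ from Lemma 5.4. Put $\varphi_j^\pm(\delta,\ell)=(1\pm\delta g_j(\ell))/2$, and choose an integer $b\ge6/\alpha^2$.

Suppose $N[P(\delta,\ell,\rho)]\le\delta^b$. Lemma 5.2 gives $m[P]=O(\delta^{\alpha b})$, so $m[|\rho_j^\pm-\varphi_j^\pm|]=O(\delta^{\alpha b/2})$ by Cauchy–Schwarz. The same lemma then gives $|v[\rho_j^\pm]-v[\varphi_j^\pm]|=O(\delta^3)$, and its expansion yields

$$v_j^\pm:=v[\rho_j^\pm]=\frac12\pm\frac\delta2\,m[g_j(\ell)]+\frac{\beta H}8\delta^2A[g_j(\ell)]+O(\delta^3).$$

Consequently the estimates

$$\hat m_j=\frac{v_j^+-v_j^-}{\delta},\qquad\hat A_j=\frac{4(v_j^++v_j^--1)}{\beta H\delta^2}$$

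are within $O(\delta)$ of $m[g_j(\ell)]$ and $A[g_j(\ell)]$. The latter lie in $[-1,1]$, by (6). Hence there is a rational $C_2$, depending only on $G,J,\gamma,\beta$, with

$$|G(\theta,\hat m,\hat A)-G(\theta,m,A)|\le C_2\delta .\tag{9}$$

Apply Lemma 4.4 to

$$E(\theta,\delta,v)=\delta^{2\deg G}\big(G(\theta,\hat m,\hat A)-C_2\delta\big),$$

which is a rational polynomial. The resulting $M=d+2J+2$ depends only on $\Omega$.

If $F_{1/n}$ violates $(+)$ or $-F_{1/n}$ violates $(-)$, then Lemma 4.4(a) and (9) give labels with $G>0$ on the same environment. By Lemma 5.4, $n\in\Omega$. This proves part 1.

If $n\in\Omega$, take the environment and labels of Lemma 5.4. Choose $\delta\in(0,1]$ with $G>2C_2\delta$, and set $\rho=\varphi(\delta,\ell)$. By (9), $E>0$, so Lemma 4.4(b) proves part 2. ∎

## C Proofs Common to Both Settings

### Proof of Corollary 5.5

Choose $\Omega$ recursively enumerable but undecidable. Let $\theta_n=1/n$ in Theorem 5.1 and $\theta_n=q^n$ in Theorem 4.3. For the class $\mathcal F^-$, replace $F_\theta$ by $-F_\theta$.

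1. The polynomial $F_{\theta_n}$ is a member exactly when $n\notin\Omega$.

2. By Wilkie's theorem, the parameters $\theta$ for which $F_\theta$ meets a given finite criterion form a finite union of points and intervals. The criterion is therefore eventually constant along $\theta_n\downarrow0$. But both $\Omega$ and its complement are infinite.

3. An algorithm that misses only finitely many members would make the complement of $\Omega$ recursively enumerable, and hence $\Omega$ decidable.

4. In standard RL, the existence of a counterexample of a given size is decidable by Tarski's theorem. In entropy-regularized RL, a counterexample yields labels with $G>0$ on the same environment, and such labels certify $n\in\Omega$. Their existence at a given size is also decidable, since $m$ and $A$ are defined by polynomial equations in $p$, $\pi_0$ and the labels. In either case, a computable size bound would decide $\Omega$. ∎

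### Proof of Proposition 5.6

Let $\mathcal D_t\subset\mathbb R^{M+1}$ be the set of vectors obtainable at a pair by $t$ steps of value iteration from $0$, applied to the primitive and composite tasks. These vectors are within $H\gamma^t\max(1,\|F\|_\infty)$ of the corresponding optimal values.

By Carathéodory's theorem, each expectation over successors needs at most $M+2$ terms. So does each soft maximum, by the same theorem applied to the exponentiated vectors. A coordinatewise maximum needs at most $M+1$ terms. Conversely, any such nested choices define a tree environment, after actions of zero prior weight are replaced by duplicates of others.

Thus $\mathcal D_t$ is the image of a finite product of cubes and simplices under a computable continuous map. The maximum of $F(x)-y$ over $(x,y)\in\mathcal D_t$ is therefore computable to any accuracy. Since $F$ has a computable Lipschitz constant, these maxima converge to $\sigma(F)$ at a known geometric rate. ∎
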